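# On the approximation of separable non-convex programs in a dimension-free number of iterations, with logarithmically many pieces under a growth condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a sum of $n$ univariate functions, each with finitely many changes in concavity, over a bounded mixed-integer linear set. Contardo and Ngueveu reduce an initial tolerance $\epsilon_0$ to $\epsilon$ within $\lceil\log_2(\epsilon_0/\epsilon)\rceil\sum_i\lceil(u_i-l_i)/\delta\rceil$ iterations, where $[l_i,u_i]$ are the domains and $\delta$ is a minimum refinement length. Each iteration solves a mixed-integer linear program (MILP). We give a method that solves at most $\lceil\log_2(\epsilon_0/\epsilon)\rceil+1$ MILPs on every instance. If the functions are piecewise smooth and the objective grows quadratically away from a unique minimizer, each MILP has only $O(\log(1/\epsilon))$ linear pieces per function.

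The growth assumption can be replaced by independent random coefficients with bounded unimodal densities. The expected number of pieces per function is then $O(\sqrt n\log(n/\epsilon))$ for piecewise smooth functions with random linear terms. It is $O(\sqrt n\log^2(n/\epsilon))$ for piecewise Hölder functions with random weights in $[1,2]$. For small $\epsilon$, the first of these two bounds is optimal among separable piecewise linear relaxations. We also determine, up to a constant factor, the worst-case number of solves needed under smoothness and quadratic growth by deterministic methods that use the MILP solver as a black box with $k\ge\log^2(1/\epsilon)$ pieces per function.

## 1 Introduction

The subject of this article is the separable program

$$z^*=\min\Big\{F(x)=\sum_{i=1}^n f_i(x_i)\ :\ x\in X\Big\}.\tag{1}$$

Here $X\subseteq\prod_i[l_i,u_i]$ is nonempty and is described by a bounded mixed-integer linear system, possibly with auxiliary variables that carry no cost. Each $f_i$ is bounded, lower semicontinuous, and made of finitely many convex or concave parts.

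Replacing each $f_i$ by a piecewise linear underestimator gives a MILP. Its value is a dual bound for (1), and its solution is feasible. Contardo and Ngueveu (2025, Proposition 1) start from a relaxation of tolerance $\epsilon_0$ and repeatedly tighten it around the last solution, on intervals of length at least $\delta$. They prove that tolerance $\epsilon$ is reached within

$$\Big\lceil\log_2\frac{\epsilon_0}{\epsilon}\Big\rceil\ \sum_{i=1}^n\Big\lceil\frac{u_i-l_i}{\delta}\Big\rceil\tag{2}$$

iterations.

An iteration bound has to be read together with the size of the MILPs, since the naive method, which linearizes everything to the final tolerance, needs a single solve. For a function with curvature bounded away from zero, the naive method uses on the order of $\epsilon^{-1/2}$ pieces. Tightening one interval of length $\delta$ to a tolerance of order $\epsilon$ already creates $\Omega(\delta\epsilon^{-1/2})$ pieces. Taking $\delta$ small enough to avoid this makes (2) polynomial in $1/\epsilon$.

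We show that both quantities can be logarithmic at once. Our method builds pieces outward from the incumbent with geometrically increasing tolerances. It has no parameter $\delta$ and calls no nonlinear programming solver. We prove the following.

1. **On every instance**, it solves at most $\lceil\log_2(\epsilon_0/\epsilon)\rceil+1$ MILPs, so the sum in (2) disappears. Up to one piece per convex or concave part, these MILPs are no larger than the naive one for tolerance $\epsilon/2$ (Proposition 1).
2. **Under a growth condition** with constant $\kappa$, which need not be known, each function has $O((1+\sqrt\kappa)\log(2\epsilon_0/\epsilon))$ pieces. The hidden factor depends only on the number of parts and on the size of the initial relaxation (Proposition 2).
3. **With random cost coefficients**, the growth condition holds for every $X$, with an explicit tail bound (Proposition 3). This yields polylogarithmic expected size for piecewise smooth functions with random linear terms, and for piecewise Hölder functions with random weights (Propositions 4 and 5). The smooth case extends to separable nonlinear constraints with a random right-hand side, up to a violation of $2\epsilon$ (Proposition 6).
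4. **Two lower bounds** show that the trade-off between iterations and pieces is optimal in a deterministic black-box model, and that the size bound for random linear terms is optimal among separable relaxations (Propositions 7 and 8).

Section 2 reviews earlier work, and Section 3 recalls greedy linearization. Section 4 presents the method and proves its convergence. Section 5 applies it to problems with random coefficients, and Section 6 gives the lower bounds. Section 7 lists limitations, and Section 8 concludes.

## 2 Related works

Burlacu et al. (2020) prove finite convergence of adaptively refined MILP relaxations, with a bound polynomial in $1/\epsilon$ for univariate Lipschitz functions. Nagarajan et al. (2019) refine non-uniformly around the current solution, an idea that we also use. The closest work is that of Contardo and Ngueveu (2025), whose framework we keep. It relies on the greedy linearization of Codsi et al. (2021). To our knowledge, none of these analyses bounds both the iterations and the pieces by a polylogarithmic function of $1/\epsilon$.

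The size of a single approximation that is accurate on the whole domain is studied by Magnanti and Stratila (2012) and Duguet et al. (2026). For quadratic terms, Beach et al. (2022) obtain formulations of logarithmic size from the self-similarity of the parabola. We assume no such structure.

Small moving approximations are classical for convex separable problems. Meyer (1979) uses two segments per function. Hochbaum and Shanthikumar (1990) obtain logarithmically many linear programs from a proximity theorem that depends on the subdeterminants of the constraint matrix. Our method is a non-convex counterpart of their scaling scheme, with growth in the role of proximity. Quadratic growth also underlies the analysis of spatial branch-and-bound, where the number of boxes near a minimizer can be exponential in $n$ (Wechsung et al., 2014).

Random coefficients are known to isolate optimal solutions. Beier and Vöcking (2006) quantify this for binary programs. Drusvyatskiy et al. (2016) prove generic quadratic growth for semi-algebraic problems, and Khanin and Zhang (2012) control the non-degeneracy of random minimizers through a quantitative Alexandrov theorem. Cortild and Cartis (2026) study smoothed complexity under convexity or gradient domination.

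Our Proposition 3 adapts the contact-set argument of Alexandrov, Bakelman and Pucci, in the form used by Savin (2007). Measuring curvature by a Bregman distance is in the spirit of Bauschke et al. (2017). Proposition 7 uses a resisting oracle in the sense of Nemirovski and Yudin (1983).

## 3 Greedy linearization in a nutshell

We assume that $[l_i,u_i]$ is the union of at most $q$ closed intervals with disjoint interiors, called *branches*. A branch may be a single point. Each branch carries a continuous function that is convex or concave, and $f_i(t)$ is the least value given to $t$ by a branch containing it. Fixed charges fit this description.

A point lying in several branches is treated as one copy per branch, with the cost of that branch. A MILP solution selects a linear piece for each variable, and hence a copy. This convention leaves $z^*$ unchanged, and the true cost of a point never exceeds that of a copy. It makes $X$ a compact space on which $F$ is continuous.

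Let $I$ be a closed interval in a branch of a function $f$. Define $\operatorname{err}(I)$ as the largest vertical distance between $f$ and its chord over $I$. This quantity is continuous in the endpoints of $I$. Let $N_I(\tau)$ be the least number of intervals of error at most $\tau$ into which $I$ can be divided. A *greedy step* with tolerance $\tau$ takes the longest interval of error at most $\tau$ that starts at a given point and extends in a given direction.

**Lemma 1.** *Let $\tau,\tau_0>0$.*

(a) *We have $\operatorname{err}(I)\le\tau$ if and only if some affine function $g$ satisfies $f-\tau\le g\le f$ on $I$. In particular, $\operatorname{err}$ is monotone under inclusion and is at most the oscillation of $f$ on $I$.*

(b) *Greedy steps from one end of $I$, with tolerances at least $\tau$, cover $I$ within $N_I(\tau)$ steps. A step that does not reach the other end has error equal to its tolerance.*

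(c) *$N_I(\tau)\le2\lceil\tau_0/\tau\rceil N_I(\tau_0)$.*

*Proof.* (a) If $\operatorname{err}(I)\le\tau$, take the chord, lowered by $\operatorname{err}(I)$ when $f$ is convex. Conversely, if $g$ exists, then both $f$ and its chord lie between $g$ and $g+\tau$.

(b) By monotonicity and induction, $j$ greedy steps reach at least as far as the first $j$ intervals of a smallest division. The second claim follows from continuity.

(c) On an interval of error at most $\tau_0$, the difference between $f$ and its chord has at most two monotone parts, each of oscillation at most $\tau_0$. Cut each part into $\lceil\tau_0/\tau\rceil$ intervals of oscillation at most $\tau$ and apply (a). □

An interval together with the affine function constructed in (a) is called a *piece*.

## 4 The proposed method

Fix absolute tolerances $0<\epsilon<\epsilon_0$ and an integer $R\ge2$, with default value $R=4$. Relative tolerances are treated after Proposition 1. Let $N_0$ be the largest value of $N_B(\epsilon_0/n)$ over all branches $B$ of all functions, and put

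$$K=\Big\lceil\log_R\frac{\epsilon_0}{\epsilon}\Big\rceil,\qquad \Gamma=1+\Big\lceil\log_4\frac{2\epsilon_0}{\epsilon}\Big\rceil,\qquad \tau_*=\frac{\epsilon}{2n}.$$

### 4.1 High-level description of the algorithm

The method keeps an incumbent $a$, a bound $G$ on its gap, and an integer width $s$. Each iteration tries to divide $G$ by $R$. If it fails, the width is multiplied by $R$. We write $g(x)=\sum_i g_i(x_i)$ for the relaxed objective.

**Algorithm 1** Graded piecewise linear bounding

```
g_i ← greedy relaxation of each branch of f_i with tolerance ε0/n
a ← minimizer of g over X;  z ← g(a);  G ← ε0;  s ← 4·R·N0
while G > ε do
    G' ← max{G/R, ε};  τ ← G'/(2n)
    g_i ← graded relaxation of f_i for (a_i, τ, s)     ▷ Section 4.2
    x ← minimizer of g over X                          ▷ one MILP
    if F(x) − g(x) ≤ G' then
        a ← x;  z ← g(x);  G ← G'                      ▷ success
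    else
        s ← R·s                                        ▷ failure
    end if
end while
return (a, z)
```

### 4.2 Graded refinement

For each $i$ we fix a *gauge* $\varphi_i$, that is, a function that is continuous and monotone on every branch. The default is $\varphi_i(t)=t$. Section 5.3 uses the cost function itself.

On each branch $B$, choose a centre $p\in B$ that minimizes $|\varphi_i(p)-\varphi_i(a_i)|$. Starting from $p$, move toward each end of $B$ in stages $j=0,1,2,\dots$, where

> stage $j$ consists of $s$ greedy steps with tolerance $4^j\tau$.

Stop as soon as the end of $B$ is reached. A branch that is a single point receives one exact piece. The resulting pieces form the *graded relaxation* for $(a_i,\tau,s)$. They underestimate $f_i$ on its whole domain, so every MILP gives a valid dual bound.

### 4.3 Convergence of the method

**Proposition 1.** *Algorithm 1 returns $a\in X$ and $z\le z^*$ with $F(a)-z\le\epsilon$. It solves at most $2K$ MILPs, the initial one included. For $R=4$ this is at most*

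$$\Big\lceil\log_2\frac{\epsilon_0}{\epsilon}\Big\rceil+1.$$

*In every MILP, $f_i$ has at most $q+\sum_B N_B(\tau_*)$ pieces, where $B$ ranges over its branches.*

*Proof.* The inequalities $z\le z^*$ and $F(a)-z\le G$ hold initially and are preserved by each iteration. The loop ends at the $K$-th success.

We always have $\tau\ge\tau_*$, and $(\epsilon_0/n)/\tau_*\le2R^K$. By Lemma 1(c), $N_B(\tau)\le4R^KN_0$ for every branch $B$. After $K-1$ failures we have $s=4R^KN_0$. By Lemma 1(b), stage $0$ then covers every branch. Hence $F(x)-g(x)\le n\tau<G'$, and no further failure occurs.

The number of solves is therefore at most $1+K+(K-1)=2K$. The bound for $R=4$ follows from $2\lceil t/2\rceil\le\lceil t\rceil+1$.

Finally, cutting $B$ at its centre adds at most one interval to a smallest division of $B$. Lemma 1(b), applied on each side of the centre, gives the bound on the pieces. □

*Relative tolerances.* Suppose that $f_i\ge0$, and that the first MILP is the one of Contardo and Ngueveu, with relative tolerance $r_0\le1/2$ and value $z_0>0$. Its gap is at most $r_0z_0/(1-r_0)\le2r_0z_0$. Given a relative target $r\le r_0$, enter the loop with its solution, $\epsilon_0=2r_0z_0$ and $\epsilon=rz_0$. The output satisfies $F(a)-z\le rz^*$, and at most $\lceil\log_2(r_0/r)\rceil+2$ MILPs are solved in total.

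We now turn to the condition under which the MILPs are small. Call a function $H_i\in C^2(\mathbb R)$ with $H_i''>0$ a *curvature bound* for $f_i$ if the following holds. Whenever an interval $I$ in a branch is the union of $s\ge1$ consecutive intervals of the same error $\eta\ge\tau_*$, we have

$$|\varphi_i(I)|^2\,H_i''(y)\ \ge\ s^2\eta\qquad\text{for all }y\in\varphi_i(I).\tag{3}$$

Here $|\cdot|$ denotes length. Define the Bregman distances

$$D_i(y,y')=H_i(y)-H_i(y')-H_i'(y')(y-y'),\qquad D(x,x')=\sum_iD_i\big(\varphi_i(x_i),\varphi_i(x_i')\big).$$

The *growth condition* with constant $\kappa$ requires a minimizer $x^*$ such that

$$D(x,x^*)\le\kappa\,(F(x)-z^*)\qquad\text{for all }x\in X.\tag{4}$$

The algorithm uses neither $H_i$ nor $\kappa$.

For example, call $f_i$ *$L$-smooth*, with $L>0$, if its derivative is $L$-Lipschitz on each branch. Then $\operatorname{err}(I)\le L|I|^2/8$, so $H_i(y)=Ly^2/16$ is a curvature bound for the default gauge. In this case the usual quadratic growth condition

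$$F(x)-z^*\ge\mu\|x-x^*\|_2^2\qquad\text{for all }x\in X\tag{5}$$

gives (4) with $\kappa=L/(16\mu)$.

**Proposition 2.** *If (4) holds, then every function in every MILP of Algorithm 1 has at most*

$$2q\Gamma\max\{4RN_0,\ 7R^{3/2}\sqrt\kappa\}\tag{6}$$

*pieces. In particular, for $R=4$ and $L$-smooth functions satisfying (5), the number is $O\big(q(N_0+\sqrt{L/\mu})\log(2\epsilon_0/\epsilon)\big)$, with an absolute constant.*

*Proof.* The initial MILP has at most $qN_0$ pieces per function. In the loop, $s\ge N_0$ and $4^{\Gamma-1}\tau\ge\epsilon_0/n$. By Lemma 1(b), each side of each centre needs at most $\Gamma$ stages. Thus each function has at most $2q\Gamma s$ pieces, and it remains to bound $s$.

Consider an iteration with solution $x$, and put $y_i^*=\varphi_i(x_i^*)$. We claim that

$$f_i(x_i)-g_i(x_i)\le\tau+\frac{16}{s^2}\Big[D_i(\varphi_i(x_i),y_i^*)+D_i(\varphi_i(a_i),y_i^*)\Big].\tag{7}$$

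This is clear if the piece selected for $x_i$ belongs to stage $0$. Suppose it belongs to stage $j\ge1$. On the same side of the centre $p$, stage $j-1$ consists of $s$ intervals of error exactly $4^{j-1}\tau$. Let $I$ be their union and let $J=\varphi_i(I)=[y_1,y_2]$.

The value $\varphi_i(p)$ is the projection of $\varphi_i(a_i)$ on the image of the branch. Since the gauge is monotone, $J$ lies between $\varphi_i(a_i)$ and $\varphi_i(x_i)$. Now $D_i(y,y_i^*)$ is the integral of $|y-v|H_i''(v)$ over the points $v$ between $y$ and $y_i^*$. If $w$ is the projection of $y_i^*$ on $J$, the bracket in (7) is therefore at least

$$\frac{(y_2-w)^2+(w-y_1)^2}{2}\,\min_JH_i''\ \ge\ \frac{|J|^2}{4}\min_JH_i''\ \ge\ \frac{s^2\,4^j\tau}{16},$$

where the last step is (3). The error at $x_i$ is at most $4^j\tau$, so (7) follows.

Let $\gamma=F(x)-g(x)$. Since $g(x)\le z^*$, we have $F(x)-z^*\le\gamma$. We also have $F(a)-z^*\le G\le RG'$. Summing (7) and using (4) gives

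$$\gamma\le\frac{G'}2+\frac{16\kappa}{s^2}(\gamma+RG').$$

At a failure, $G'<\gamma$. Then $\tfrac12<16\kappa(R+1)/s^2$, so $s^2<32(R+1)\kappa\le49R\kappa$. The width just after a failure is thus at most $7R^{3/2}\sqrt\kappa$. □

### 4.4 Illustrative example

The dependence of (2) on $n$ is inherent in tightening only where the current solution is inexact. Let $f_j(t)=t(2-t)$ on $[0,2]$ for $j<n$, let $f_n(t)=t$, and let $X$ consist of the points

$$0,\qquad e_j-\tfrac12e_n,\qquad 2e_j+e_n\qquad(j<n).$$

Their costs are $0$, $1/2$ and $1$, respectively. Take $\epsilon_0=n$ and $\epsilon=1/4$.

For $j<n$, the initial relaxation of $f_j$ is zero. It is exact at every feasible point except $e_j-\frac12e_n$, and the dual bound is at most $-1/2$ until it is changed. A method that tightens only the functions that are inexact at its current solution changes at most one new function per iteration. It therefore solves at least $n$ MILPs.

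Here (5) holds with $\mu=1/5$, and $L=2$. Algorithm 1 solves $O(\log n)$ MILPs, with $O(\log n)$ pieces per function.

## 5 Applications

Some assumption is needed for small relaxations to exist. For $x_1^2-x_2^2$ on $\{x_1=x_2\in[0,1]\}$, a dual bound within $\epsilon$ forces $g_2$ to be within $\epsilon$ of $f_2$ everywhere, which takes at least $1/(2\sqrt\epsilon)$ pieces. We show that random coefficients make such degeneracy unlikely, whatever the feasible set.

Throughout this section, $c_1,\dots,c_n$ are independent and have unimodal densities bounded by $1/\sigma$. Uniform distributions on intervals of length $\sigma$ are an example. The algorithm solves the realized instance, and Proposition 1 holds for every realization.

### 5.1 Growth under random coefficients

**Proposition 3.** *Let $F_c(x)=\Phi(x)+\sum_ic_i\varphi_i(x_i)$, with $\Phi$ continuous on $X$. Let $H_i\in C^2(\mathbb R)$ satisfy $H_i''>0$ and not depend on $c$. Let $M_i$ be the integral of $H_i''$ over the convex hull of the range of $\varphi_i$, and let $M=\sum_iM_i$. Then the least constant $\kappa(c)\in[0,\infty]$ for which $F_c$ satisfies (4) obeys*

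$$\Pr[\kappa(c)>t]\le\frac{M}{\sigma t}\quad(t>0),\qquad\qquad \mathbb E\sqrt{\kappa(c)}\le2\sqrt{M/\sigma}.$$

*Proof.* Put $\theta=1/t$, $H(y)=\sum_iH_i(y_i)$ and $\varphi(x)=(\varphi_i(x_i))_i$. Adding a linear function to $H_i$ does not change $D$, so we may assume that $0\le H_i'\le M_i$ on the range of $\varphi_i$. Let $C$ be the set of vectors $c$ for which some $x^*\in X$ satisfies

$$F_c(x)-F_c(x^*)\ge\theta D(x,x^*)\qquad\text{for all }x\in X.\tag{8}$$

Thus $C=\{c:\kappa(c)\le t\}$, and $C$ is closed because $X$ is compact. We construct a map that does not increase the volume of subsets of $C$, and then show that its image is large.

Take $c,\tilde c\in C$, with points $x^*,\tilde x^*$ as in (8), and let $y=\varphi(x^*)$ and $\tilde y=\varphi(\tilde x^*)$. Adding the two instances of (8) gives

$$-(\tilde c-c)\cdot(\tilde y-y)\ \ge\ \theta\,(\nabla H(\tilde y)-\nabla H(y))\cdot(\tilde y-y).\tag{9}$$

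Since $H$ is strongly convex on bounded boxes, (9) shows that $y$ is determined by $c$ and is Lipschitz on $C$. Extend $y(\cdot)$ to a Lipschitz map on $\mathbb R^n$, and define

$$\Psi(c)=c+\theta\nabla H(y(c)).$$

By the theorems of Lebesgue and Rademacher, almost every $c\in C$ is a density point of $C$ at which $y(\cdot)$ has a derivative $Y$. At a density point, every unit vector is a limit of directions from $c$ to nearby points of $C$. With $A=\theta\nabla^2H(y(c))\succ0$, inequality (9) therefore gives $-v^\top Yv\ge(Yv)^\top A(Yv)\ge0$ for all $v$. In the norm $\|v\|^2=v^\top A^{-1}v$,

$$\|v+AYv\|^2=\|v\|^2+2v^\top Yv+(Yv)^\top A(Yv)\le\|v\|^2.$$

The derivative $I+AY$ of $\Psi$ thus has determinant at most $1$ in absolute value. By the area formula for locally Lipschitz maps, $\operatorname{vol}\Psi(C\cap Q)\le\operatorname{vol}(C\cap Q)$ for every box $Q$.

Let $Q=\prod_i[b_i,b_i+\sigma_i]$ and $Q'=\prod_i[b_i+\theta M_i,b_i+\sigma_i]$, which may be empty. Given $c'\in Q'$, let $x^*$ minimize $F_{c'}-\theta H\circ\varphi$ over $X$, and set $c=c'-\theta\nabla H(\varphi(x^*))$. Then $c\in Q$, and the minimality of $x^*$ is exactly (8). Hence $c\in C$ and $\Psi(c)=c'$. It follows that

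$$\frac{\operatorname{vol}(C\cap Q)}{\operatorname{vol}Q}\ge\frac{\operatorname{vol}Q'}{\operatorname{vol}Q}\ge1-\theta\sum_i\frac{M_i}{\sigma_i}.\tag{10}$$

A unimodal density $\pi$ is a mixture of the uniform distributions on its superlevel intervals $E_u=\{\pi>u\}$, with weights $|E_u|\,du$. Under this mixture, the mean of $1/|E_u|$ is at most $\sup\pi\le1/\sigma$. Averaging (10) over the product of these mixtures proves the tail bound. Finally,

$$\mathbb E\sqrt{\kappa}\le\int_0^\infty\min\{1,M/(\sigma r^2)\}\,dr=2\sqrt{M/\sigma}.\qquad\square$$

### 5.2 Random linear costs

Let $k_{\max}$ be the largest number of pieces of any function in any MILP solved by Algorithm 1. Let $U=\max_i(u_i-l_i)$.

**Proposition 4.** *Let $f_i(t)=\bar f_i(t)+c_it$, where the $\bar f_i$ are fixed and $L$-smooth. With the default gauge, for every $X$,*

$$\mathbb E\,k_{\max}\le2q\Gamma\Big(4RN_0+7R^{3/2}\sqrt{nLU/\sigma}\Big).$$

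*Proof.* Linear terms affect neither $\operatorname{err}$ nor $N_0$. The curvature bounds $H_i(y)=Ly^2/16$ give $M\le nLU/8$. Combine Propositions 2 and 3. □

Taking $\epsilon_0=nLU^2/8$ gives $N_0=1$. For fixed $q,L,U,\sigma$ and $R$, the bound is then $O(\sqrt n\log(n/\epsilon))$.

### 5.3 Random weights and non-smooth costs

Now let $f_i=c_i\bar f_i$, with $\bar f_i$ fixed and $c_i\in[1,2]$. Costs of this product form, with a noisy coefficient, appear in the transportation instances of Contardo and Ngueveu. By splitting each branch at most once, we may assume that $\bar f_i$ is monotone on each of its at most $q$ branches. We use the gauge $\varphi_i=\bar f_i$, which gives the same centres as the gauge $f_i$.

Assume that the values of $\bar f_i$ lie in an interval of length $W$, and that for some $\alpha\in(0,1]$,

$$|\bar f_i(t)-\bar f_i(t')|\le W\Big(\frac{|t-t'|}{u_i-l_i}\Big)^{\alpha}\qquad\text{whenever $t,t'$ lie in the same branch.}\tag{11}$$

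This allows fixed charges, kinks and square roots. It covers all ten test functions of Contardo and Ngueveu (2025, Section 5.1).

**Proposition 5.** *Under these assumptions, let $\epsilon\le nW$ and $\Lambda=\ln(8nW/\epsilon)$. Let $\bar N_0$ be the value of $N_0$ when all $c_i=2$. For every $X$,*

$$\mathbb E\,k_{\max}\le2q\Gamma\Big(4R\bar N_0+56R^{3/2}\Lambda\sqrt{nq/(\alpha\sigma)}\Big).$$

*Proof.* Put $h=\tau_*/2$, so that $\Lambda=\ln(2W/h)>2$. For each branch $B$ of $f=\bar f_i$, we first construct a nonzero measure $\nu_B$ on $\mathbb R$, of mass at most $2+\Lambda/\alpha$, such that

$$\operatorname{err}(I)\le|f(I)|\ \nu_B(\operatorname{int}f(I))\qquad\text{for all intervals }I\subseteq B\text{ with }\operatorname{err}(I)\ge h.\tag{12}$$

Errors in (12) refer to $f$. By reflecting the argument and the values if necessary, we may assume that $f$ is convex and nondecreasing on $B=[t_0,t_1]$, with range $[y_0,y_1]$. If $y_1-y_0<h$, then (12) is vacuous and any unit point mass will do.

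Otherwise put $y_-=y_0+h/2$ and $y_+=y_1-h/2$, and let $t_\pm$ satisfy $f(t_\pm)=y_\pm$. Write $f'$ for the right derivative. Let $\nu_B$ be the sum of unit masses at $y_-$ and $y_+$ and of the Stieltjes measure of $y\mapsto\ln f'(f^{-1}(y))$ on $(y_-,y_+)$. By convexity,

$$f'(t_-)\ge\frac{h/2}{u_i-l_i},\qquad f'(t_+)\le\frac{h/2}{t_1-t_+}.$$

By (11), $t_1-t_+\ge(u_i-l_i)(h/(2W))^{1/\alpha}$. Hence $\ln(f'(t_+)/f'(t_-))\le\Lambda/\alpha$, which bounds the mass.

To check (12), let $J=f(I)$, so that $|J|\ge\operatorname{err}(I)\ge h$. If $J\not\subseteq[y_-,y_+]$, then the interior of $J$ contains $y_-$ or $y_+$, and (12) follows. Otherwise let $m_0\le m_1$ be the one-sided slopes at the two ends of $I$, taken from inside $I$. We have $|I|\ge|J|/m_1$. Applying Lemma 1(a) to the tangent at the left end gives

$$\operatorname{err}(I)\le|J|-m_0|I|\le|J|\Big(1-\frac{m_0}{m_1}\Big)\le|J|\ln\frac{m_1}{m_0}\le|J|\,\nu_B(\operatorname{int}J).$$

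Now let $\nu=\sum_B\nu_B$, whose mass is at most $2q\Lambda/\alpha$. Choose $H_i$ with the continuous positive second derivative

$$H_i''(y)=4\int\frac{d\nu(v)}{|y-v|+h}.$$

We verify (3) for every $c_i\in[1,2]$. Let $I$ consist of $s$ consecutive intervals of error $\eta\ge\tau_*$ for $f_i$. Their errors for $f$ are at least $\eta/2\ge h$. Their images $J_1,\dots,J_s$ have disjoint interiors and union $J=f(I)$. By (12) and the Cauchy–Schwarz inequality,

$$s\sqrt{\eta/2}\le\sum_k\sqrt{|J_k|\,\nu(\operatorname{int}J_k)}\le\sqrt{|J|\,\nu(J)}.$$

For $y,v\in J$ we have $|y-v|+h\le2|J|$. Thus $|J|^2H_i''(y)\ge2|J|\nu(J)\ge s^2\eta$, as required.

Finally, $M_i\le8\nu(\mathbb R)\ln(1+W/h)\le16q\Lambda^2/\alpha$. Proposition 3 with $\Phi=0$ gives $\mathbb E\sqrt\kappa\le8\Lambda\sqrt{nq/(\alpha\sigma)}$. Since $N_0\le\bar N_0$, Proposition 2 completes the proof. □

Taking $\epsilon_0=2nW$ gives $\bar N_0=1$. For fixed $q,W,\alpha,\sigma$ and $R$, the bound is then $O(\sqrt n\log^2(n/\epsilon))$.

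### 5.4 Nonlinear constraints

Contardo and Ngueveu leave the treatment of nonlinear constraints open. Our bounds extend to them when the right-hand side is also random. Partition the indices into sets $S_0,\dots,S_m$, duplicating variables inside $X$ if needed. For fixed $L$-smooth functions $f_i$, put

$$F_0(x)=c\cdot x+\sum_{i\in S_0}f_i(x_i),\qquad V(x)=\max_{1\le j\le m}\sum_{i\in S_j}f_i(x_i),$$

$$v(\beta)=\min\{F_0(x):x\in X,\ V(x)\le\beta\}.$$

**Proposition 6.** *Let $\beta$ be independent of $c$, with density at most $1/\sigma$. Suppose that, almost surely, the problem is feasible and the oscillation of $F_0$ on $X$ is at most $\omega$. Given $\zeta\in(0,1)$, let $P=\max\{1,10\omega/(\sigma\zeta)\}$. Apply Algorithm 1 to $F_0+P\max\{V-\beta,0\}$, relaxing the terms $f_i$ for $i\in S_0$ and $Pf_i$ for $i\notin S_0$.*

*Then at most $2K$ MILPs are solved, and the bound of Proposition 4 holds with $PL$ in place of $L$. The output $a$ satisfies $F_0(a)\le v(\beta)+\epsilon$. With probability at least $1-\zeta$, it also satisfies $V(a)\le\beta+2\epsilon/P$.*

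*Proof.* The penalized objective is convex and piecewise linear in the listed terms, and it is nondecreasing and $1$-Lipschitz in each. Relaxing the terms thus gives a MILP whose objective underestimates it by at most the sum of their errors. The proofs of Propositions 1 and 2 use separability only through this fact. Proposition 3 applies conditionally on $\beta$, which gives the size bound. Moreover,

$$F_0(a)+P\max\{V(a)-\beta,0\}\le v(\beta)+\epsilon.\tag{13}$$

Fix $c$. On the feasible values of $\beta$, the function $v$ is nonincreasing and has total variation at most $\omega$. Call $\beta$ *bad* if $v(\beta)-v(\beta')>\frac P2(\beta'-\beta)$ for some $\beta'>\beta$. Any disjoint family of such intervals $[\beta,\beta']$ has total length at most $2\omega/P$. By Vitali's covering lemma, the bad values have outer measure at most $10\omega/P\le\sigma\zeta$.

If $\beta$ is not bad and $V(a)>\beta$, then $F_0(a)\ge v(V(a))\ge v(\beta)-\frac P2(V(a)-\beta)$. Together with (13), this gives $V(a)-\beta\le2\epsilon/P$. □

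## 6 Lower bounds

### 6.1 Iterations against pieces

A *black-box method with $k$ pieces* knows the functions $f_i$ but learns about $X$ only through calls. In each call it submits piecewise linear functions $g_i$ with at most $k$ pieces each, which need not be relaxations. It receives some minimizer $x\in X$ of $\sum_ig_i(x_i)$.

**Proposition 7.** *Let $f_1(t)=t^2$ on $[1,2]$ and $f_2(t)=t$ on $[-4,0]$. Suppose that a deterministic black-box method with $k$ pieces finds a feasible $\epsilon$-optimal point within $T$ calls, for every finite $X$ satisfying (5) with $\mu=1/144$. Then*

$$T\ge\frac{\ln(1/(2\epsilon))}{2\ln(8k)}.$$

*Proof.* We may assume that exactly $T\ge1$ calls are made. Write $p(t,v)=(t,v-t^2)$, a point of cost $v$. We construct $X$ while answering the calls, starting from $I_0=[1,2]$.

At call $j$, divide $I_{j-1}$ into $4k$ intervals of equal length $h_j$. To each such interval $[b,b']$, associate the rectangle

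$$[b,b']\times[-b'^2,\,-b^2+h_j^2/4].$$

Since $b'^2-b^2\ge2h_j>h_j^2/4$, every horizontal or vertical line meets at most two rectangles. The breakpoints of $g_1$ and $g_2$ define at most $2(k-1)$ such lines. Hence $g_1+g_2$ is affine on one of the rectangles.

Let $[b,b']$ be the base of that rectangle, with midpoint $\bar b$, and let $I_j$ be its middle half. Add to $X$ the three points

$$p(b,h_j^2/8),\qquad p(b',h_j^2/8),\qquad p(\bar b,h_j^2/4),$$

which lie in the rectangle. Answer the call with a minimizer among the points added so far. Note that $h_j=2(8k)^{-j}$. After the method stops, add a point $x^*=p(t^*,0)$ with $t^*\in I_T$ that differs from its output.

We check that the answers remain correct. Every point added after call $j$ has the form $p(t,v)$ with $t\in I_j$ and $0\le v\le h_j^2/16$. The map $(t,y)\mapsto(t-\bar b,\,y+2\bar bt-\bar b^2)$ is an affine bijection. It sends $p(t,v)$ to $(u,v-u^2)$, where $u=t-\bar b$. The three points of call $j$ are sent to $(\pm h_j/2,-h_j^2/8)$ and $(0,h_j^2/4)$. All later points are sent into $[-h_j/4,h_j/4]\times[-h_j^2/16,h_j^2/16]$, which lies in the triangle spanned by these three. Since the submitted objective is affine on that triangle, no later point improves on the answer.

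A point added at call $j$ has cost at least $h_j^2/8$. Its squared distance to $x^*$ is at most $h_j^2+(4h_j+h_j^2/4)^2\le18h_j^2$. Thus (5) holds with $\mu=1/144$. The output is feasible and is not $x^*$, so $\epsilon\ge h_T^2/8=(8k)^{-2T}/2$. □

Conversely, fix $q,N_0,\epsilon_0$ and $L/\mu$, and let $\epsilon$ be small and $k\ge\log^2(1/\epsilon)$. Choose $R$ of order $k^{1/3}$, with a small enough constant. By Propositions 1 and 2, Algorithm 1 uses at most $k$ pieces per function and $O(1+\log(1/\epsilon)/\log k)$ solves, in any dimension. This matches Proposition 7 up to a constant factor.

### 6.2 Size under random linear costs

**Proposition 8.** *Let $n\ge32$ be even and $0<\sigma\le10^{-5}n$. There is an instance as in Proposition 4, with $q=1$, $L=4$, $U=2$ and $c_i$ uniform on $[-\sigma/2,\sigma/2]$, for which the following holds with probability at least $1/2$. For every $\epsilon\in(0,\sigma]$, any piecewise linear functions $g_i\le f_i$ with $\min_X\sum_ig_i\ge z^*-\epsilon$ have*

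$$\Omega\big(n\sqrt{n/\sigma}\,\log(2\sigma/\epsilon)\big)$$

*pieces in total, with an absolute constant.*

*Proof.* Let $m=n/2$ and $\tilde c_i=c_i+c_{m+i}$ for $i\le m$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{-1,1\}^m$. The greedy Gilbert–Varshamov construction thus gives $Z\ge e^{m/8}$ sign vectors with pairwise Hamming distances at least $m/4$.

We first select a subset whose two best vectors tend to be nearly tied. List the vectors in uniformly random order, independently of $c$. Among the first $j$ vectors $v$, let $b_j$ be the least value of $\tilde c\cdot v$, and let $b_j+\Delta_j$ be the second least. Given $c$ and the set of the first $j$ vectors, the best one comes last with probability $1/j$. Hence

$$\sum_{j=2}^Z\frac{\mathbb E\Delta_j}{j}=\mathbb Eb_1-\mathbb Eb_Z\le m\sigma.$$

Since $\sum_{j=2}^Z1/j\ge m/8-1\ge m/16$, some $j$ has $\mathbb E\Delta_j\le16\sigma$. Therefore some fixed subset $S$ has a gap $\Delta$ between its two best values with $\mathbb E\Delta\le16\sigma$. By Markov's inequality, $\Delta\le32\sigma$ with probability at least $1/2$.

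Let $X$ be the set of pairs $(w,w)$ such that $w$ lies on a segment between two vectors of $S$. As a finite union of segments, $X$ has a bounded mixed-integer linear description. Put $\lambda=65\sigma$, and on $[-1,1]$ let

$$\bar f_i(t)=(1+\lambda/m)t^2,\qquad\bar f_{m+i}(t)=-t^2\qquad(i\le m).$$

On $X$, the objective is $\tilde c\cdot w+\lambda\|w\|_2^2/m$.

Suppose that $\Delta\le32\sigma$. Passing from the best vector of $S$ to the midpoint of the two best changes the objective by at most $\Delta/2-\lambda/4<0$. So the minimum is attained in the interior of a segment, whose ends differ in $d\ge m/4$ coordinates. Move from the minimizer toward the farther end, so that each of these coordinates changes by $u\in[0,1]$ in absolute value. The objective becomes $z^*+\lambda du^2/m$. Along this path, the errors $f_i-g_i$ are therefore nonnegative and sum to at most $\epsilon+\lambda u^2$.

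Fix $r\in[\sqrt{\epsilon/\lambda},1/2]$. For each of the $d$ concave functions whose argument moves, let $k_i-1$ be the number of breakpoints met for $u\in(r,2r)$. An affine underestimator of such a function on an interval of length $\ell$ has integrated error at least $\ell^3/6$. By convexity of $\ell^3$, the integrated error over $(r,2r)$ is at least $r^3/(6k_i^2)$. Hence

$$\sum_i\frac{r^3}{6k_i^2}\le\int_r^{2r}(\epsilon+\lambda u^2)\,du\le\frac{10}3\lambda r^3.$$

By Jensen's inequality, the mean of the $k_i$ is at least $\sqrt{d/(20\lambda)}$. This is at least $2$, by the assumption on $\sigma$. Thus at least $\frac d2\sqrt{d/(20\lambda)}$ breakpoints are met. Summing over the disjoint ranges given by $r=2^{-j}$, for $1\le j\le\lfloor\frac12\log_2(\lambda/\epsilon)\rfloor$, proves the claim. □

On these instances, Proposition 4 with $R=4$ and $\epsilon_0=2n$ gives $O(n\sqrt{n/\sigma}\log(n/\epsilon))$ pieces in the largest MILP, in expectation. For $\epsilon\le\sigma^2/n$, the two bounds agree up to an absolute constant, simultaneously in $n$, $\sigma$ and $\epsilon$.

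## 7 Some limitations of the method

First, our bounds count solves and pieces in exact arithmetic. They do not bound the time spent in the MILP solver, and we report no computational experiments.

Second, the method does not dominate local refinement on every instance. If there are several distant minimizers, (4) may fail and the MILPs may grow to the size allowed by Proposition 1. Also, $N_0$ depends on the tolerance $\epsilon_0/n$ given to each function, so it can grow with $n$ when $\epsilon_0$ is fixed.

Third, Proposition 7 does not cover methods that inspect the description of $X$. Proposition 8 counts pieces, and does not exclude formulations that encode many pieces compactly. We do not know whether the squared logarithm in Proposition 5 is necessary.

## 8 Concluding remarks

Grading the tolerance outward from the incumbent removes the factor $\sum_i\lceil(u_i-l_i)/\delta\rceil$ from the iteration bound of Contardo and Ngueveu. Under the growth condition (4), it also keeps the number of pieces per function logarithmic in $1/\epsilon$. In the two random models of Section 5, the expected number is polylogarithmic in $1/\epsilon$ for every feasible set. It remains open to obtain similar joint bounds for problems with symmetric optimal solutions, and for terms that depend on several variables.
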